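\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\logit}{\operatorname{logit}}
\title{\bf Limits of Overlap Exclusion for Non-Probability Samples under General Reference Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Participation probabilities for a non-probability sample are often fitted with the help of an independent reference sample. When the reference sample is a Poisson sample, the Overlap-Excluded (OE) method estimates a mean at least as efficiently as the methods of Chen, Li and Wu (CLW) and Kim and Wang (KW). We determine how far this guarantee extends. For any reference design, the worst-case ratio of the linearised OE and CLW variances, over correctly specified logistic models and study variables, is exactly $1/(1-c^2)$. Here $c$ is the largest correlation between Horvitz--Thompson totals over disjoint domains. The ratio is therefore unbounded for every fixed-size design other than a census. The guarantee against KW survives whenever design effects are at most two. We then prove a lower bound for all estimators that use the design weights and the overlap but no other design information. In a homogeneous group model with normal errors, an estimator that asymptotically matches CLW under proportional stratification gains nothing over CLW under simple random sampling. We find the exact local minimax trade-off between the two risks. Finally, joint inclusion probabilities remove the obstacle. They give a pseudo-likelihood that equals OE under Poisson sampling and never has a larger linearised variance than CLW.
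\end{abstract}

\section{Introduction}\label{sec:intro}

Administrative files and volunteer panels can cover much of a population without representing it. A common remedy is to model each unit's probability of participating, fit the model with the help of a reference probability sample, and weight by the inverse fitted probabilities. \citet{elliott} and \citet{wu} review this approach, and \citet{beresovsky} compare several ways of fitting the model.

The methods differ in how they treat units that fall in both samples. \citet{chen}, labelled CLW below, and \citet{wang} do not need to identify these units. \citet{kimwang}, labelled KW, and the sample likelihood (SL) of \citet{beaumont} make use of them. The closest work to ours is \citet{ang}. Their Overlap-Excluded (OE) pseudo-likelihood drops the overlapping units from the reference sample, in the manner of the dual-frame estimator of \citet{kimtam}. They derive its variance for a general design. They also prove that, under Poisson reference sampling, OE is never less efficient than CLW or KW. The efficiency theory of \citet{morikawa}, in which both samples record the study variable, is likewise set in a Poisson experiment.

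Reference surveys are seldom Poisson samples. They usually have fixed sizes, strata or clusters. Design features of this kind affect the variances of weighted likelihood estimators \citep{saegusa}, and \citet{chiba} study efficient inference from a single survey under such designs. The question here is whether the benefit of using the overlap survives them. There is a classical reason for doubt. Even when a sample has fixed size, the number of sampled units in a domain is random \citep[Chapter~10]{sarndal}, and OE estimates a total over the domain of non-participants.

This paper makes three contributions. All assume independent samples and a correctly specified logistic model.

First, we compute the worst case of OE against CLW, in linearised variance, for every reference design (Theorem~\ref{thm:ratio}). The guarantee holds if and only if the inclusion indicators are pairwise independent. For a fixed-size design other than a census it fails by an unbounded factor. Against KW, the worst case is governed by the largest design effect, with a threshold at two in large populations.

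Second, we show that a better estimator cannot remove the difficulty if the weights are all it knows about the design (Theorem~\ref{thm:lower}). We compare simple random and proportionally stratified samples, which have identical weights, in a model with a fixed number of homogeneous groups and normal errors. We obtain the exact trade-off between the two local asymptotic risks, over all estimators. With a common participation rate $p$, accepting a small loss $\tau$ against CLW under stratification allows a gain of order $\tau^{\min(1/2,\,1-p)+o(1)}$ under simple random sampling, and no more. Trading one risk against another through a Bayes problem is an idea of \citet{hodges}; see also \citet{bickel} and \citet{brown}. In our problem the two risks belong to two designs for the same population.

Third, we show that joint inclusion probabilities are enough (Theorem~\ref{thm:op}). Replacing the contribution of the overlap by its best linear predictor gives a linearised variance no larger than that of CLW, for every design. Under stratified sampling this requires one extra weight per stratum.

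Section~\ref{sec:setup} gives the notation. Sections~\ref{sec:ratio} to~\ref{sec:op} present the three results, Section~\ref{sec:num} illustrates their size, and Section~\ref{sec:end} concludes. Proofs are in the appendices.

\section{Basic Setup}\label{sec:setup}

The population $\U$ has $N$ units. Unit $i$ has a study variable $y_i$ and an auxiliary vector $x_i$ that includes an intercept. The target is $\mu_y=N^{-1}\sum_{i\in\U}y_i$.

The reference sample $A$ records $x_i$. It has inclusion indicators $I_i$, inclusion probabilities $\pi_i^A>0$ and weights $d_i=1/\pi_i^A$. Throughout, $A$ is not a census. The non-probability sample $B$ records $(x_i,y_i)$ and has indicators $\delta_i$. We write $\pi_i=P(\delta_i=1)$ and $C=\U\setminus B$, and make the following assumptions.
\begin{enumerate}
\item[\textbf{A1}] \textit{Ignorable logistic selection}: Given all the $x$ and $y$ values, $\pi_i=\pi(x_i,\theta_0)$, where $\logit\pi(x,\theta)=x^T\theta$. The matrix $\sum_{i\in\U}x_ix_i^T$ is non-singular.
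\item[\textbf{A2}] \textit{Independence}: The $\delta_i$ are independent of each other and of $A$.
\item[\textbf{A3}] \textit{Known overlap}: The units in $A\cap B$ can be identified.
\end{enumerate}

Put $\xi_i=d_iI_i-1$, so that $u^T\xi$ is the error of the Horvitz--Thompson estimator of $\sum_iu_i$. Let $\Sigma=\Var(\xi)$ and $\gamma_i=\Sigma_{ii}=d_i-1$. Let $m$ and $M$ be the smallest and largest eigenvalues of the correlation matrix $\Omega$ of the non-constant $I_i$. They are the extreme design effects relative to Poisson sampling:
\begin{equation}\label{eq:deff}
m\sum_{i\in\U}\gamma_iu_i^2\ \le\ u^T\Sigma u\ \le\ M\sum_{i\in\U}\gamma_iu_i^2 .
\end{equation}
We also define
\begin{equation}\label{eq:c}
c=\max_{S\subset\U}\ \max_{u\in\mathbb R^N}\ \operatorname{Corr}\Bigl(\sum_{i\in S}u_i\xi_i,\ \sum_{i\notin S}u_i\xi_i\Bigr),
\end{equation}
where a correlation with a constant counts as zero. Coefficients of this type are used for random fields \citep{bradley}. We have $c=0$ exactly when the $I_i$ are pairwise independent. A design of fixed size $n$ has $c=1$, because $I_i=n-\sum_{j\ne i}I_j$.

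\section{Comparison of Variances under a General Reference Design}\label{sec:ratio}

Each method fits $\hat\theta$ and reports
\[
\hat\mu=\sum_{i\in B}\frac{y_i}{\pi(x_i,\hat\theta)}\Big/\sum_{i\in B}\frac{1}{\pi(x_i,\hat\theta)} .
\]
The three pseudo-likelihoods can be written as
\begin{align}
l_{OE}(\theta)&=\sum_{i\in B}\log\pi(x_i,\theta)+\sum_{i\in A\setminus B}d_i\log\{1-\pi(x_i,\theta)\},\nonumber\\
l_{CLW}(\theta)&=l_{OE}(\theta)+\sum_{i\in B}\xi_i\log\{1-\pi(x_i,\theta)\},\label{eq:clw}\\
l_{KW}(\theta)&=l_{OE}(\theta)+\sum_{i\in B}\xi_i\log\pi(x_i,\theta).\nonumber
\end{align}
Let $b$ attain the minimum
\[
R=\min_b\sum_{i\in\U}\pi_i(1-\pi_i)\Bigl(\frac{y_i-\mu_y}{\pi_i}-b^Tx_i\Bigr)^2,
\]
and put $h_i=\pi_ib^Tx_i$. Under the conditions in Appendix~\ref{app:lin},
\begin{equation}\label{eq:lin}
N(\hat\mu-\mu_y)=\sum_{i\in\U}(\delta_i-\pi_i)\Bigl(\frac{y_i-\mu_y}{\pi_i}-b^Tx_i\Bigr)+\sum_{i\in\U}h_i\psi_i+O_p(1),
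\end{equation}
with $\psi_i$ given in Table~\ref{tab:terms}. Since $E(\psi_i\mid B)=0$, the two sums are uncorrelated. The \emph{linearised variance} of $\hat\mu$ is therefore
\[
V=(R+D)/N^2,\qquad D=E(h^T\psi)^2 .
\]
This quantity is defined for every finite population. For OE it is the expression in Theorem~1 of \citet{ang}.

\begin{table}[ht]
\centering
\caption{Reference-sample variance terms}\label{tab:terms}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Method & $\psi_i$ & $D$\\
\hline
CLW & $\xi_i$ & $\sum_{i,j}\Sigma_{ij}h_ih_j$\\
OE & $(1-\delta_i)\xi_i$ & $\sum_{i,j}\Sigma_{ij}(1-\pi_i)(1-\pi_j)h_ih_j+\sum_i\gamma_i\pi_i(1-\pi_i)h_i^2$\\
KW & $(1-\delta_i/\pi_i)\xi_i$ & $\sum_i\gamma_ih_i^2(1-\pi_i)/\pi_i$\\
\hline
\end{tabular}
\end{table}

Fix the design. Let $\Lambda_{CLW}$ be the smallest constant such that $V_{OE}\le\Lambda_{CLW}V_{CLW}$ for all $x$, $\theta_0$ and $y$ satisfying \textbf{A1}. It is infinite if there is no such constant. Define $\Lambda_{KW}$ in the same way.

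\begin{theorem}\label{thm:ratio}
Assume \textbf{A1} to \textbf{A3} and $N\ge4$. For every reference design the following hold.
\begin{enumerate}
\item[(a)] $\Lambda_{CLW}=1/(1-c^2)$. In particular, $\Lambda_{CLW}=1$ if and only if the $I_i$ are pairwise independent, and $\Lambda_{CLW}=\infty$ if the sample size is fixed.
\item[(b)] Let $\varphi(t)=1$ for $t\le2$ and $\varphi(t)=t^2/\{4(t-1)\}$ for $t>2$. Then
\[
\varphi\{(1-1/N)M\}\le\Lambda_{KW}\le\varphi(M).
\]
If $\Cov(I_i,I_j)\le0$ for all $i\ne j$, then $M\le2$ and $\Lambda_{KW}=1$.
\end{enumerate}
An intercept and two covariates suffice for both lower bounds.
\end{theorem}

The proof is in Appendix~\ref{app:ratio}. Under simple random sampling without replacement (SRSWOR), stratified or not, OE thus keeps its whole guarantee against KW and has none against CLW.

\begin{remark}
Each finite example gives an asymptotic one. Take $L$ copies of the population and sample them independently with the given design. Then $R$ and $D$ are multiplied by $L$, and the conditions of Appendix~\ref{app:lin} hold as $L\to\infty$. By \eqref{eq:lin} and the central limit theorem, the ratio of linearised variances is the ratio of the variances of the limiting normal laws. Appendix~\ref{app:ratio} also gives asymptotic examples for unstratified SRSWOR at any fixed sampling fraction.
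\end{remark}

\begin{remark}
The worst case in (a) is approached with participation probabilities near zero and one, but OE can lose without such extremes. If $\pi_i=p$ for all $i$, then
\[
D_{OE}=(1-p)^2D_{CLW}+p(1-p)\sum_i\gamma_ih_i^2 .
\]
OE is then worse than CLW exactly when the design effect for $h$ is below $(1-p)/(2-p)$. The loss occurs when the reference survey is well designed for the auxiliary variables.
\end{remark}

\section{Estimation When Only the Design Weights Are Known}\label{sec:lower}

The OE, CLW, KW and SL point estimators use the design only through first-order inclusion probabilities. We now ask whether any estimator with this information can keep the gain from the overlap and avoid the loss.

\subsection{Two designs with the same weights}

We use the homogeneous group model; see \citet{beaumont}. Fix integers $K\ge2$ and $d\ge2$, and put $\gamma=d-1$. The auxiliary vector identifies one of $K$ groups, whose sizes $N_k$ are multiples of $d$. In group $k$ the participation probability is $\pi_k$ and $y_i=\beta_k+\sigma z_i$. Here $\sigma\ge0$, and the $z_i$ are independent standard normal variables, independent of both samples. The reference sample has size $n=N/d$ and follows one of two designs.
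\begin{itemize}
\item Design 0: independent SRSWOR of $N_k/d$ units from each group.
\item Design 1: SRSWOR of $n$ units from $\U$.
\end{itemize}
Every weight equals $d$ under both designs.

The data consist of $N$, $d$, the labelled sets $A$ and $B$, the groups of the units in $A\cup B$, and the $y$ values in $B$. A \emph{weight-based estimator} is any measurable function of these data, with the same function used under both designs. It need not be a weighting estimator, and it may try to infer the design from the data.

Fix positive shares $w_k$ summing to one, rates $p_k\in(0,1)$, and means $\beta_k^*$ that are not all equal. Let $\mathcal P_{N,\epsilon}$ contain all group assignments and parameters with
\[
|N_k/N-w_k|\le\epsilon,\qquad|\pi_k-p_k|\le\epsilon,\qquad|\beta_k-\beta_k^*|\le\epsilon\qquad(k=1,\dots,K).
\]
Estimators may depend on $\sigma$ and on the centre $(w,p,\beta^*)$. Put
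\[
\bar\beta=\sum_kw_k\beta_k^*,\qquad s_\beta^2=\sum_kw_k(\beta_k^*-\bar\beta)^2,\qquad
v_B=\sigma^2\sum_kw_k\frac{1-p_k}{p_k},\qquad v_A=\gamma s_\beta^2 .
\]
The local risk under Design $j$ is
\begin{equation}\label{eq:risk}
r_j=\lim_{\epsilon\downarrow0}\ \limsup_{N\to\infty}\ \sup_{\mathcal P_{N,\epsilon}}\ \frac{N\,E_j(\hat\mu-\mu_y)^2-v_B}{v_A},
\end{equation}
where $E_j$ averages over the $z_i$ and both samples. On this scale CLW has $(r_0,r_1)=(0,1)$. So $r_0$ is the loss against CLW under stratification, and $1-r_1$ is the gain under SRSWOR. OE and SL coincide in this model. When all $p_k$ equal $p$, they have $(r_0,r_1)=(p(1-p),\,1-p)$. These values are verified in Appendix~\ref{app:lower}.

\subsection{The exact trade-off}

Put $e_k=(\beta_k^*-\bar\beta)/s_\beta$ and $q_k=w_kp_k$. Let $f_0$ and $f_1$ be the centred normal densities on $\mathbb R^K$ with covariance matrices
\[
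S_0=\diag\{q_k(1-p_k)\},\qquad S_1=\diag(q)-qq^T .
\]
Define
\begin{equation}\label{eq:ell}
\ell(t)=e^Tt+\frac{q^Te}{1-\sum_kq_k}\sum_kt_k,\qquad
\rho=\int\ell^2f_1,\qquad
\kappa=\min_{v\ne0}\frac{v^TS_0v}{v^TS_1v}.
\end{equation}
When all $p_k$ equal $p$, these are $\ell(t)=e^Tt$, $\rho=p$ and $\kappa=1-p$.

\begin{theorem}\label{thm:lower}
Assume \textbf{A1} to \textbf{A3} and the homogeneous group model above.
\begin{enumerate}
\item[(a)] For every weight-based estimator and every $\eta>0$,
\begin{equation}\label{eq:frontier}
\eta r_0+r_1\ \ge\ 1-\rho+J(\eta),\qquad J(\eta)=\int\ell^2\,\frac{\eta f_0f_1}{\eta f_0+f_1}.
\end{equation}
For each $\eta$, a weight-based estimator tuned to the centre attains equality.
\item[(b)] For every weight-based estimator, $r_0\le0$ implies $r_1\ge1$, and $r_1\le1-\rho$ implies $r_0\ge\int\ell^2f_0$.
\item[(c)] Let $G(\tau)$ be the supremum of $1-r_1$ over weight-based estimators with $r_0\le\tau$. As $\tau\downarrow0$,
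\[
G(\tau)=\tau^{\min(1/2,\ \kappa)+o(1)} .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By (b), an estimator that is as good as CLW under stratification takes no first-order benefit from the overlap under SRSWOR. With a common rate $p$, an estimator that is as good as OE under SRSWOR must bear the whole of OE's loss $p(1-p)$ under stratification. CLW and OE are then the two ends of the trade-off.

The estimators between the two ends are explicit. Let $n_k$, $N_{Bk}$ and $n_{Bk}$ count the units of group $k$ in $A$, $B$ and $A\cap B$. Let $\bar y_k$ be the mean of $y$ over the units of group $k$ in $B$, or zero if there are none. For a function $g$, put
\begin{equation}\label{eq:mug}
T_{N,k}=\frac{d\,n_{Bk}-N_{Bk}}{\sqrt{\gamma N}},\qquad
\hat\mu_g=\sum_k\frac{n_k}{n}\bar y_k-\sqrt{\frac{v_A}{N}}\;g(T_N).
\end{equation}
The first term of $\hat\mu_g$ is the CLW estimator. The vector $T_N$ measures how well $A$ estimates the known counts in $B$, and $f_j$ is its limiting density under Design $j$. Equality in \eqref{eq:frontier} holds for $g=\ell f_1/(\eta f_0+f_1)$. This is the best correction under SRSWOR, multiplied by a posterior probability that the design is SRSWOR.

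\begin{remark}
With a common rate $p$, the exponent in (c) changes at $p=1/2$. A fixed weighted average of CLW and OE achieves the exponent $1/2$, which is optimal for $p\le1/2$. When $B$ covers more than half of the population, the exponent $1-p$ is achieved by applying the correction only when $T_N$ is too large to be plausible under stratification.
\end{remark}

\section{Overlap Prediction When the Design Is Known}\label{sec:op}

Equation \eqref{eq:clw} shows that OE is obtained from CLW by replacing $\xi_i$ with zero for $i\in B$. Under Poisson sampling, zero is the best predictor of $\xi_i$ from the sample outside $B$. For a general design, the best linear predictor is
\[
\xi_B^*=\Sigma_{BC}\Sigma_{CC}^{+}\,\xi_C ,
\]
where $+$ denotes the Moore--Penrose inverse. It depends only on the labels in $A$ and $B$ and on the first- and second-order inclusion probabilities of the frame. Put $\xi_C^*=\xi_C$. We define the Overlap-Predicted (OP) pseudo-likelihood by
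\[
l_{OP}(\theta)=l_{OE}(\theta)+\sum_{i\in B}\xi_i^*\log\{1-\pi(x_i,\theta)\}.
\]
This is a linear version of Rao--Blackwellisation. Design covariances are used in a similar way by \citet{fuller} for dual frames and by \citet{montanari} for regression estimation. Under the conditions of Appendix~\ref{app:lin}, the OP score has a consistent root for which \eqref{eq:lin} holds with $\psi=\xi^*$.

\begin{theorem}\label{thm:op}
Assume \textbf{A1} to \textbf{A3}.
\begin{enumerate}
\item[(a)] For every reference design,
\[
V_{OP}\le V_{CLW}-\frac{m}{N^2}\sum_{i\in\U}\gamma_i\pi_ih_i^2 .
\]
Under Poisson sampling, OP equals OE and equality holds.
\item[(b)] Under stratified SRSWOR with stratum sizes $N_k\ge2$ and weights $d_k$, we have $\xi_i^*=d_kn_{Bk}/N_{Bk}-1$ on the part $B_k$ of $B$ in stratum $k$. Here $N_{Bk}=|B_k|$ and $n_{Bk}=|A\cap B_k|$. With $\bar h_k$ the mean of $h$ over $B_k$,
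\[
V_{CLW}-V_{OP}=\frac1{N^2}\sum_k(d_k-1)\frac{N_k}{N_k-1}\,E\sum_{i\in B_k}(h_i-\bar h_k)^2 .
\]
\item[(c)] Fix $B$. Suppose that $\tilde\xi_C=\xi_C$, that $\tilde\xi_B$ is a linear function of $\xi_C$, and that $\Var(u^T\tilde\xi)\le\Var(u^T\xi)$ for all $u\in\mathbb R^N$. Then $\tilde\xi=\xi^*$ almost surely.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:op}. Part (b) requires the stratum of each unit in $B$. In the setting of Section~\ref{sec:lower} with a common rate $p$, OP has $(r_0,r_1)=(0,1-p)$. By Theorem~\ref{thm:lower}, no weight-based estimator achieves this pair.

\section{Numerical Illustration}\label{sec:num}

Consider the homogeneous group model with a common rate $p$. The limiting ratio of the OE and CLW mean squared errors is
\[
\frac{v_B+(1-p)v_A}{v_B+v_A}\quad\text{under SRSWOR},\qquad
1+\gamma p^2\frac{s_\beta^2}{\sigma^2}\quad\text{under stratification}.
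\]
Table~\ref{tab:num} evaluates these formulae at sample sizes and correlations used by \citet{ang}, with $N=200{,}000$. The entries are calculated rather than simulated, and the population is not theirs. OP has the same ratio as OE under SRSWOR and has ratio one under stratification.

\begin{table}[ht]
\centering
\caption{Limiting mean squared error of OE relative to CLW}\label{tab:num}
\medskip
\begin{tabular}{rrrrrr}
\hline
&&\multicolumn{2}{c}{Correlation 0.3}&\multicolumn{2}{c}{Correlation 0.7}\\
$n$&$Np$&SRSWOR&Stratified&SRSWOR&Stratified\\
\hline
5,000&50,000&0.86&1.24&0.77&3.34\\
5,000&140,000&0.37&2.89&0.31&19.36\\
500&50,000&0.77&3.47&0.75&24.96\\
500&100,000&0.51&10.87&0.50&96.84\\
\hline
\end{tabular}

\smallskip
{\small Note: The correlation is that of $y$ with its group mean, $s_\beta/(s_\beta^2+\sigma^2)^{1/2}$.}
\end{table}

A large non-probability sample increases the gain from OE under SRSWOR. It also increases the loss under stratification.

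\section{Concluding Remarks}\label{sec:end}

The Poisson assumption in the comparison of OE with CLW can be weakened to pairwise independence and no further. Under other designs, the value of excluding the overlap depends on features that the weights do not reveal. In the homogeneous group model, no estimator can fully recover those features from the data. This gives data custodians a reason to supply stratum identifiers or joint inclusion probabilities along with the links between the two samples.

Our comparisons are to first order and assume independent samples. The lower bound holds the number of groups fixed. OP is guaranteed against CLW, but we do not claim that it is efficient or that it always improves on OE. Reference designs that depend on $B$, and weights adjusted for non-response, remain to be studied.

\appendix
\section{Appendices}

\subsection{Regularity Conditions and Linearisation}\label{app:lin}

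Consider a sequence of populations with $N\to\infty$ and $\theta_0$ fixed. Assume the following.
\begin{enumerate}
\item[\textbf{C1}] The $x_i$, $y_i$ and $d_i$ are uniformly bounded, and so is $M$.
\item[\textbf{C2}] The smallest eigenvalue of $H/N$ is bounded away from zero, where $H=\sum_i\pi_i(1-\pi_i)x_ix_i^T$.
\end{enumerate}
These conditions are used only to justify \eqref{eq:lin}. The argument is the usual one; compare \citet{chen}.

Each score has the form $U(\theta)=\sum_i\{\alpha_i-\omega_i\pi(x_i,\theta)\}x_i$. For CLW, OE and OP, $(\alpha_i,\omega_i)=(\delta_i,1+\psi_i)$. For KW, $(\alpha_i,\omega_i)=((1+\xi_i)\delta_i,1+\xi_i)$. In all four cases,
\[
U(\theta_0)=\sum_i(\delta_i-\pi_i)x_i-\sum_i\psi_i\pi_ix_i .
\]
Given $B$, a linear form in $\psi$ or $\omega-1$ with bounded coefficients has mean zero and variance $O(N)$, by \eqref{eq:deff}. For OP this also uses the fact that $u^T\xi^*$ is an orthogonal projection of $u^T\xi$. Similarly, $E\omega_i^2$ is uniformly bounded. Hence $U(\theta_0)=O_p(N^{1/2})$ and $-\partial U(\theta_0)/\partial\theta=H+O_p(N^{1/2})$. The second derivatives of $U$ are bounded by a constant times $\sum_i|\omega_i|=O_p(N)$.

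With probability tending to one, $\theta\mapsto\theta+H^{-1}U(\theta)$ is therefore a contraction of the ball of radius $N^{-1/4}$ about $\theta_0$. Its fixed point satisfies
\[
\hat\theta-\theta_0=H^{-1}U(\theta_0)+O_p(N^{-1}).
\]
For CLW, OE and KW the pseudo-likelihood is concave, so this root is the maximiser. A Taylor expansion gives
\[
\sum_i\frac{\delta_i(y_i-\mu_y)}{\pi(x_i,\hat\theta)}
=\sum_i(\delta_i-\pi_i)\frac{y_i-\mu_y}{\pi_i}-\sum_i(1-\pi_i)(y_i-\mu_y)x_i^T(\hat\theta-\theta_0)+O_p(1).
\]
Now $Hb=\sum_i(1-\pi_i)(y_i-\mu_y)x_i$ and $\sum_i\delta_i/\pi(x_i,\hat\theta)=N+O_p(N^{1/2})$, which proves \eqref{eq:lin}. The entries of Table~\ref{tab:terms} follow by conditioning on $B$ and using \textbf{A2}.

\subsection{Proof of Theorem \ref{thm:ratio}}\label{app:ratio}

The vector $h$ is not a free parameter, since it comes from a regression of the centred study variable. The next lemma shows that this is no restriction once one unit is almost certain to participate.

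\begin{lemma}\label{lem:real}
Let $N\ge4$, $h^0\in\mathbb R^N$ and $\pi^0\in[0,1]^N$, with $\pi_j^0=1$ for some $j$. There is a sequence of populations satisfying \textbf{A1}, with an intercept and two covariates, along which $\pi\to\pi^0$, $h\to h^0$ and $R\to0$.
\end{lemma}

\begin{proof}
The set of attainable limits is closed. After an arbitrarily small perturbation, we may therefore assume that $0<\pi_i^0<1$ for $i\ne j$, and that the vectors $(1,\logit\pi_i^0,h_i^0/\pi_i^0)^T$, $i\ne j$, span $\mathbb R^3$.

Put $\pi_i=\pi_i^0$ for $i\ne j$ and $\pi_j=1-\epsilon$. Take $x_i=(1,\logit\pi_i,h_i^0/\pi_i)^T$ for all $i$, and $\theta_0=(0,1,0)^T$. Take $y_i=h_i^0$ for $i\ne j$ and $y_j=-\sum_{i\ne j}h_i^0$, so that $\mu_y=0$.

For $b^0=(0,0,1)^T$, the residual $y_i/\pi_i-x_i^Tb^0$ vanishes when $i\ne j$ and is bounded when $i=j$. Since $R$ is a minimum, $R=O(\epsilon)$. Also,
\[
b-b^0=H^{-1}\epsilon(1-\epsilon)(y_j/\pi_j-x_j^Tb^0)\,x_j=O(\epsilon|\log\epsilon|),
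\]
because the units other than $j$ bound $H$ below by a fixed positive definite matrix. Thus $h_i-h_i^0=\pi_ix_i^T(b-b^0)=O(\epsilon\log^2\epsilon)$ for every $i$. Let $\epsilon\to0$.
\end{proof}

\textit{Part (a).} Given $B$, let $F=\sum_{i\in C}h_i\xi_i$ and $F'=\sum_{i\in B}h_i\xi_i$ have standard deviations $s$ and $s'$. By \textbf{A2} and \eqref{eq:c},
\[
D_{CLW}=\Var(F+F'\mid B)\ge s^2-2css'+s'^2\ge(1-c^2)s^2 .
\]
Averaging over $B$ gives $D_{CLW}\ge(1-c^2)D_{OE}$. The term $R\ge0$ is common to both methods, so $\Lambda_{CLW}\le1/(1-c^2)$.

For the converse, suppose that $c>0$. Take $S$ and $u$ attaining \eqref{eq:c}, scaled so that both sums have variance one. Put $(h_i^0,\pi_i^0)=(u_i,0)$ on $S$ and $(h_i^0,\pi_i^0)=(-cu_i,1)$ off $S$. Along the sequence in Lemma~\ref{lem:real}, Table~\ref{tab:terms} gives
\[
R\to0,\qquad D_{OE}\to1,\qquad D_{CLW}\to1-2c^2+c^2=1-c^2 .
\]
If $c=0$, the same argument applies with $S=\{i\}$, where $\gamma_i>0$ and $u_i=\gamma_i^{-1/2}$.

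\textit{Part (b).} Direct maximisation shows that $\varphi(t)=\max_{0<p\le1}\{tp(1-p)+p^2\}$ for $t\ge0$. By \eqref{eq:deff},
\[
D_{OE}\le\sum_i\gamma_ih_i^2\,\frac{1-\pi_i}{\pi_i}\,\{M\pi_i(1-\pi_i)+\pi_i^2\}\le\varphi(M)D_{KW}.
\]
Since $\varphi\ge1$, the upper bound follows.

Extend $\Omega$ by zeros to the units with $\gamma_i=0$, and let $v$ be a unit eigenvector for $M$. Choose $j$ with $v_j^2\le1/N$, and let $\tilde v$ equal $v$ with its $j$th entry set to zero. Then
\[
\tilde v^T\Omega\tilde v\ge M(v^T\tilde v)^2=M\|\tilde v\|^4\ge(1-1/N)M\|\tilde v\|^2 .
\]
Apply Lemma~\ref{lem:real} with $\pi_j^0=1$, $\pi_i^0=p$ for $i\ne j$, and $h_i^0=\tilde v_i/\sqrt{\gamma_i}$, taking $h_i^0=0$ if $\gamma_i=0$. For $0<p<1$, the limit of $V_{OE}/V_{KW}$ is at least $(1-1/N)Mp(1-p)+p^2$. The supremum over $p$ gives the lower bound.

Finally, suppose that all covariances between distinct units are non-positive. On the units with $\gamma_i>0$, write $\Omega=I-W$, where $W$ has non-negative entries. Let $|v|$ denote the entrywise absolute value. Since $\Omega$ is positive semi-definite, $-v^TWv\le|v|^TW|v|\le\|v\|^2$ for every $v$. Hence $M\le2$. \qed

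\textit{Asymptotic examples for SRSWOR.} Apply Lemma~\ref{lem:real} to four units with $h^0=(1,1,1,1)$ and $\pi^0=(\frac12,\frac12,\frac12,1)$. Take one population from the sequence, repeat each unit $L$ times, and draw one SRSWOR with a fixed weight $d>1$. Conditions \textbf{C1} and \textbf{C2} hold as $L\to\infty$. The ratio $R/N$ does not depend on $L$, and $D_{CLW}/N$ tends to $d-1$ times the variance of the four values of $h$. Both can be made arbitrarily small by the choice of population. Meanwhile the second term of $D_{OE}/N$ approaches $3(d-1)/16$. The ratio of asymptotic variances is therefore unbounded.

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use three standard facts.
\begin{enumerate}
\item[(i)] Consider multivariate hypergeometric counts whose sampling fraction and cell shares converge to limits in $(0,1)$. The standardised counts are asymptotically normal. Uniformly on bounded sets, each point probability is $1+o(1)$ times the limiting density times the volume of a lattice cell. This follows from the de Moivre--Laplace local theorem, because the counts are independent binomials conditioned on their sum.
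\item[(ii)] A hypergeometric count $Q$ from $n$ draws satisfies $P(|Q-EQ|\ge u)\le2\exp(-2u^2/n)$ \citep{hoeffding}.
\item[(iii)] Suppose that a normal mean has a continuously differentiable, compactly supported prior density with Fisher information $I_0$. Given $s$ observations of variance $\sigma^2>0$, the expected posterior variance is at least $(s/\sigma^2+I_0)^{-1}$. This is the van Trees inequality \citep{gill}.
\end{enumerate}

\textit{Step 1: the normal limit.}
Put $X_{N,k}=(dn_k-N_k)/\sqrt{\gamma N}$, so that $\sum_kX_{N,k}=0$. Condition on $B$, and suppose that $N_k/N\to w_k$ and $N_{Bk}/N\to q_k$.

Under Design 0, $X_N=0$ and the $n_{Bk}$ are independent hypergeometric counts. So $T_N$ has limiting density $f_0$.

Under Design 1, apply (i) to the $2K$ cells formed by group and membership of $B$. Then $(X_N,T_N)$ converges to a centred normal vector $(X,T)$ with
\[
\Var(X)=\diag(w)-ww^T,\qquad\Var(T)=S_1,\qquad\Cov(T,X)=\diag(q)-qw^T .
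\]
Let $Z=e^TX$. Since $w^Te=0$ and $\sum_kw_ke_k^2=1$, we have $\Var(Z)=1$ and $\Cov(T_k,Z)=q_ke_k$. Also $S_1^{-1}=\diag(q)^{-1}+\mathbf 1\mathbf 1^T/(1-\sum_kq_k)$. It follows that
\begin{equation}\label{eq:cond}
E(Z\mid T)=\ell(T),\qquad\Var(Z\mid T)=1-\rho,\qquad\rho>0 .
\end{equation}
By (ii), $X_N$ and $T_N$ have bounded moments of every order under both designs.

\textit{Step 2: the risks of $\hat\mu_g$.}
Let $g$ be continuous almost everywhere, with $|g(t)|$ at most a constant times $\|t\|$. Take any sequence of populations whose parameters converge to the centre. The event that $N_{Bk}<Nq_k/2$ for some $k$ has exponentially small probability, and contributes $o(1/N)$ to the mean squared error. Outside this event, given both samples, $\sqrt N(\hat\mu_g-\mu_y)$ has mean and variance
\[
\sqrt\gamma\sum_k\beta_kX_{N,k}-\sqrt{v_A}\,g(T_N)
\qquad\text{and}\qquad
\sigma^2\Bigl\{\sum_k\frac{N(n_k/n)^2}{N_{Bk}}-1\Bigr\}.
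\]
The variance is bounded and tends to $v_B$ in probability. Step 1 and uniform integrability give the limit of the expected squared mean. These limits are the same along all such sequences, so they determine \eqref{eq:risk}. Using \eqref{eq:cond}, we obtain
\begin{equation}\label{eq:rg}
r_0=\int g^2f_0,\qquad r_1=1-\rho+\int(g-\ell)^2f_1 .
\end{equation}
Substituting $g=\ell f_1/(\eta f_0+f_1)$ gives equality in \eqref{eq:frontier}.

This also verifies the risks quoted in the text. In the group model each method has the closed form $\sum_k\hat N_k\bar y_k/\sum_k\hat N_k$, which we take as its definition on all samples.
\begin{itemize}
\item CLW has $\hat N_k=dn_k$, which corresponds to $g=0$.
\item OE and SL have $\hat N_k=N_{Bk}+d(n_k-n_{Bk})$. Hence
\[
\hat\mu_{OE}-\hat\mu_{CLW}=-\sqrt{\gamma N}\sum_kT_{N,k}(\bar y_k-\hat\mu_{CLW})\Big/\sum_k\hat N_k .
\]
The denominator is at least $n$ and equals $N\{1+o_p(1)\}$. So OE differs from $\hat\mu_g$ with $g(t)=e^Tt$ by $o(N^{-1/2})$ in $L^2$.
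\item OP equals CLW under Design 0. Under Design 1 it has
\[
\hat N_k=d(n_k-n_{Bk})+dN_{Bk}|A\cap B|/|B|,
\]
with $0/0=0$. The same calculation gives $g(t)=e^Tt-(q^Te)\sum_kt_k/\sum_kq_k$. With a common rate, this is $\ell$.
\end{itemize}

\textit{Step 3: a prior.}
For the lower bound we use the same prior under both designs. Draw $\nu=(N_1,\dots,N_K)$ uniformly from
\[
\mathcal N=\Bigl\{\nu\in(d\mathbb Z)^K:\ \sum_k\nu_k=N,\ \max_k|\nu_k-Nw_k|\le N^{2/3}\Bigr\},
\]
and assign labels to groups uniformly at random. Independently, draw each $\pi_k$ uniformly from $[p_k-N^{-1/4},p_k+N^{-1/4}]$. Independently again, draw each $N^{1/4}(\beta_k-\beta_k^*)$ from the density $\frac{15}{16}(1-u^2)^2$ on $[-1,1]$, whose Fisher information is 10. For every $\epsilon>0$ this prior is eventually supported on $\mathcal P_{N,\epsilon}$. It therefore suffices to bound the Bayes risks. In Steps 3 to 5, probabilities and expectations include the prior.

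Let $\mathcal S$ be the set of integer vectors $s$ with $|s_k/(Nw_k)-p_k|\le N^{-1/4}-N^{-3/10}$ for all $k$. Integrating the binomial probability over $\pi_k$ gives
\[
P(N_{Bk}=s_k\mid\nu)=\frac{N^{1/4}}{2(\nu_k+1)}\,P(|Y-p_k|\le N^{-1/4}),\qquad Y\sim\operatorname{Beta}(s_k+1,\nu_k-s_k+1).
\]
On $\mathcal N\times\mathcal S$, $Y$ has mean $s_k/(Nw_k)+O(N^{-1/3})$ and variance $O(1/N)$. By Chebyshev's inequality, the last probability tends to one uniformly. Since $|\mathcal S|=\{1+o(1)\}\prod_k2w_kN^{3/4}$, we have
\begin{equation}\label{eq:flat}
P(N_k=\nu_k\text{ and }N_{Bk}=s_k\text{ for all }k)=\frac{1+o(1)}{|\mathcal N||\mathcal S|}
\quad\text{uniformly on }\mathcal N\times\mathcal S .
\end{equation}

\textit{Step 4: reduction to counts.}
Let $\hat\mu$ be a weight-based estimator. We may assume that both its risks are finite. Let $\hat\beta_k$ be the posterior mean of $\beta_k$ given the observed $y$ values in group $k$. It does not depend on the design, and $|\hat\beta_k-\beta_k^*|\le N^{-1/4}$. Given the data and $\nu$, the mean and variance of $\mu_y$ are
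\begin{align*}
\tilde\mu&=\frac1N\Bigl\{\sum_{i\in B}y_i+\sum_k(\nu_k-N_{Bk})\hat\beta_k\Bigr\},\\
\tilde v&=\frac1{N^2}\sum_k\bigl\{(\nu_k-N_{Bk})\sigma^2+(\nu_k-N_{Bk})^2\Var(\beta_k\mid\text{data})\bigr\}.
\end{align*}
Apply (iii) given $\nu$ and the $N_{Bk}$, with $I_0=10N^{1/2}$. Fatou's lemma then gives
\[
\liminf_N NE_j\tilde v\ge\sigma^2\sum_kw_k\Bigl\{1-p_k+\frac{(1-p_k)^2}{p_k}\Bigr\}=v_B .
\]
This also holds trivially when $\sigma=0$.

Let $\tilde\mu'$ be $\tilde\mu$ with $\nu_k$ replaced by $\hat\nu_k=dn_k$. Then $g_N=\sqrt{N/v_A}\,(\tilde\mu'-\hat\mu)$ is a function of the data, and
\[
\sqrt{N/v_A}\,(\hat\mu-\tilde\mu)=\sum_k\hat\beta_kX_{N,k}/s_\beta-g_N=e^TX_N-g_N+o(1)\quad\text{in }L^2 .
\]
Since $E_j(\hat\mu-\mu_y)^2=E_j\tilde v+E_j(\hat\mu-\tilde\mu)^2$, and $X_N=0$ under Design 0,
\begin{equation}\label{eq:reduce}
\eta r_0+r_1\ge\liminf_N\bigl\{\eta E_0g_N^2+E_1(e^TX_N-g_N)^2\bigr\}.
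\end{equation}

The prior and both designs are invariant under relabelling. Given $\nu$ and the counts $(n_k,N_{Bk},n_{Bk})_{k\le K}$, the labelled samples and their groups are therefore uniform over all configurations with those counts. Given the configuration, the law of the observed $y$ values involves neither $\nu$ nor the design. So the conditional mean of $g_N$ given $\nu$ and the counts depends on the counts alone, and is the same under both designs. By Jensen's inequality, we may assume in \eqref{eq:reduce} that $g_N$ is a function of $\hat\nu$, $s=(N_{Bk})_k$ and $T_N$.

\textit{Step 5: the Bayes risk.}
Fix $L>0$. Let $\mathcal N_L$ consist of those $\hat\nu\in\mathcal N$ with $\max_k|\hat\nu_k-Nw_k|\le N^{2/3}-L\sqrt{\gamma N}$. Then $|\mathcal N_L|/|\mathcal N|\to1$. Let $f(x,t)$ be the density of $(X,T)$, with $x$ parametrised by its first $K-1$ coordinates. Each free coordinate of $(X_N,T_N)$ lies on a lattice of spacing $\Delta=d/\sqrt{\gamma N}$.

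Take $\hat\nu\in\mathcal N_L$, $s\in\mathcal S$, and lattice points with $\|x\|_\infty\le L$ and $\|t\|_\infty\le L$. The corresponding group sizes $\nu=\hat\nu-\sqrt{\gamma N}\,x$ lie in $\mathcal N$. By (i) and \eqref{eq:flat}, uniformly over these values,
\[
P_0(\hat\nu,s,t)=\frac{1+o(1)}{|\mathcal N||\mathcal S|}\,\Delta^Kf_0(t),\qquad
P_1(\hat\nu,s,t,x)=\frac{1+o(1)}{|\mathcal N||\mathcal S|}\,\Delta^{2K-1}f(x,t).
\]
Discard all other outcomes from \eqref{eq:reduce}. For each $(\hat\nu,s,t)$, minimise over the value $u$ taken by $g_N$:
\[
\min_u\Bigl\{\eta f_0(t)u^2+\sum_{\|x\|_\infty\le L}\Delta^{K-1}f(x,t)(e^Tx-u)^2\Bigr\}
=F_2(t)-\frac{F_1(t)^2}{\eta f_0(t)+F_0(t)},
\]
where $F_a(t)=\sum_{\|x\|_\infty\le L}\Delta^{K-1}f(x,t)(e^Tx)^a$. These Riemann sums converge, uniformly in $\|t\|_\infty\le L$, to $F_a^L(t)=\int_{\|x\|_\infty\le L}f(x,t)(e^Tx)^a\,dx$. The sum over $t$ is also a Riemann sum, and it converges uniformly in the offset of the lattice. Summing over $\hat\nu$ and $s$ gives
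\[
\eta r_0+r_1\ge\int_{\|t\|_\infty\le L}\Bigl\{F_2^L-\frac{(F_1^L)^2}{\eta f_0+F_0^L}\Bigr\}\,dt .
\]
The integrand is non-negative. As $L\to\infty$, \eqref{eq:cond} shows that $F_0^L\to f_1$, $F_1^L\to\ell f_1$ and $F_2^L\to(1-\rho+\ell^2)f_1$. By Fatou's lemma,
\[
\eta r_0+r_1\ge1-\rho+\int\ell^2\Bigl(f_1-\frac{f_1^2}{\eta f_0+f_1}\Bigr)=1-\rho+J(\eta).
\]
This completes the proof of (a).

\textit{Step 6: parts (b) and (c).}
By monotone convergence, $J(\eta)\to\rho$ as $\eta\to\infty$, and $J(\eta)/\eta\to\int\ell^2f_0$ as $\eta\to0$. Part (b) follows from \eqref{eq:frontier}.

For the upper bound in (c), fix $0<\alpha<\min(1/2,\kappa)$ and put $a=\alpha/(1-\alpha)<1$. We have $f_1/(\eta f_0+f_1)\le\{f_1/(\eta f_0)\}^a$. So if $r_0\le\tau$, \eqref{eq:frontier} gives
\[
1-r_1\le\eta\tau+\int\frac{\ell^2f_1^2}{\eta f_0+f_1}\le\eta\tau+\eta^{-a}\int\ell^2f_1^{1+a}f_0^{-a}.
\]
Since $\alpha<\kappa$, the matrix $S_0-\alpha S_1$ is positive definite. Hence so is $(1+a)S_1^{-1}-aS_0^{-1}$, and the last integral is finite. Taking $\eta=\tau^{\alpha-1}$ gives $G(\tau)=O(\tau^\alpha)$.

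For the lower bound we use \eqref{eq:rg} twice. First, $g=\lambda\ell$ has $r_0=\lambda^2\int\ell^2f_0$ and $1-r_1=(2\lambda-\lambda^2)\rho$. So $G(\tau)$ is at least a positive constant times $\tau^{1/2}$ for small $\tau$.

Second, choose $v$ with $v^TS_0v=1$ and $v^TS_1v=1/\kappa$, and take $g(t)=\ell(t)\mathbf 1\{v^Tt>u\}$. Under either density, $E\{\ell(T)^2\mid v^TT=z\}=c_1z^2+c_2$ for non-negative constants that are not both zero. The normal tail estimate then gives, as $u\to\infty$,
\[
r_0=\int_{v^Tt>u}\ell^2f_0=\exp[-\{1+o(1)\}u^2/2],\qquad
1-r_1=\int_{v^Tt>u}\ell^2f_1=\exp[-\{\kappa+o(1)\}u^2/2].
\]
The first integral is continuous in $u$, so for small $\tau$ we can choose $u$ with $r_0=\tau$. This gives $G(\tau)\ge\tau^{\kappa+o(1)}$, and (c) follows. \qed

\subsection{Proof of Theorem \ref{thm:op}}\label{app:op}

Fix $B$, and let $\mathcal L$ be the linear span of $\{\xi_i:i\in C\}$ in $L^2$. For every $u$, the variable $u^T\xi^*$ is the orthogonal projection of $u^T\xi$ on $\mathcal L$. By Pythagoras' theorem,
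\begin{equation}\label{eq:pyth}
h^T\Sigma h-E\{(h^T\xi^*)^2\mid B\}=\min\{u^T\Sigma u:\ u_i=h_i\text{ for }i\in B\}.
\end{equation}

\textit{Part (a).} By \eqref{eq:deff}, the minimum is at least $m\sum_{i\in B}\gamma_ih_i^2$. Averaging over $B$ gives the inequality. Under Poisson sampling, $\Sigma$ is diagonal and $m=1$. Then $\xi_B^*=0$, and the minimum equals $\sum_{i\in B}\gamma_ih_i^2$.

\textit{Part (b).} Given $A\setminus B$, the set $A\cap B_k$ is an SRSWOR of known size $n_{Bk}$ from $B_k$. So $E(\xi_i\mid\xi_C)=d_kn_{Bk}/N_{Bk}-1$ for $i\in B_k$. The $\xi_j$ sum to zero within each stratum, so this equals $-N_{Bk}^{-1}$ times the sum of the $\xi_j$ over the part of $C$ in stratum $k$. The conditional expectation thus lies in $\mathcal L$, and it equals $\xi_i^*$.

The contribution of stratum $k$ to $u^T\Sigma u$ is
\[
(d_k-1)\frac{N_k}{N_k-1}\,\min_a\sum_{i\text{ in stratum }k}(u_i-a)^2 .
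\]
The minimum in \eqref{eq:pyth} is reached by setting $u_i=a$ outside $B$ and $a=\bar h_k$. A stratum with $B_k$ empty contributes zero. Averaging over $B$ gives the formula.

\textit{Part (c).} Fix $u_B$, and put $W=u_B^T(\tilde\xi_B-\xi_B^*)\in\mathcal L$. As $u_C$ varies, $F=u^T\xi^*$ ranges over all of $\mathcal L$. The assumed inequality reads
\[
E(F+W)^2\le EF^2+E\{u_B^T(\xi_B-\xi_B^*)\}^2 .
\]
Taking $F=\lambda W$ and letting $\lambda\to\infty$ forces $EW^2=0$. Since $u_B$ was arbitrary, $\tilde\xi=\xi^*$ almost surely. \qed

\begin{thebibliography}{99}

\bibitem[Ang et~al.(2026)]{ang}
Ang, L., R. Clark, B. Loong, and A. Holmberg. 2026. Overlap-excluded estimation of participation probabilities for non-probability samples. arXiv preprint, November 2026.

\bibitem[Beaumont et~al.(2024)]{beaumont}
Beaumont, J.-F., K. Bosa, A. Brennan, J. Charlebois, and K. Chu. 2024. Authors' response to comments on ``Handling non-probability samples through inverse probability weighting with an application to Statistics Canada's crowdsourcing data''. \textit{Survey Methodology} 50(1).

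\bibitem[Beresovsky et~al.(2023)]{beresovsky}
Beresovsky, V., J. Gershunskaya, and T. D. Savitsky. 2023. Review of quasi-randomization approaches for estimation from non-probability samples. arXiv:2312.05383.

\bibitem[Bickel(1984)]{bickel}
Bickel, P. J. 1984. Parametric robustness: small biases can be worthwhile. \textit{Annals of Statistics} 12: 864--879.

\bibitem[Bradley(1992)]{bradley}
Bradley, R. C. 1992. On the spectral density and asymptotic normality of weakly dependent random fields. \textit{Journal of Theoretical Probability} 5: 355--373.

\bibitem[Brown and Low(1996)]{brown}
Brown, L. D., and M. G. Low. 1996. A constrained risk inequality with applications to nonparametric functional estimation. \textit{Annals of Statistics} 24: 2524--2535.

\bibitem[Chen et~al.(2020)]{chen}
Chen, Y., P. Li, and C. Wu. 2020. Doubly robust inference with nonprobability survey samples. \textit{Journal of the American Statistical Association} 115: 2011--2021.

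\bibitem[Chiba and Morikawa(2026)]{chiba}
Chiba, H., and K. Morikawa. 2026. Semiparametric efficient inference under non-informative complex survey designs. arXiv:2609.17288.

\bibitem[Elliott and Valliant(2017)]{elliott}
Elliott, M. R., and R. Valliant. 2017. Inference for nonprobability samples. \textit{Statistical Science} 32: 249--264.

\bibitem[Fuller and Burmeister(1972)]{fuller}
Fuller, W. A., and L. F. Burmeister. 1972. Estimators for samples selected from two overlapping frames. \textit{Proceedings of the Social Statistics Section, American Statistical Association}, 245--249.

\bibitem[Gill and Levit(1995)]{gill}
Gill, R. D., and B. Y. Levit. 1995. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \textit{Bernoulli} 1: 59--79.

\bibitem[Hodges and Lehmann(1952)]{hodges}
Hodges, J. L., and E. L. Lehmann. 1952. The use of previous experience in reaching statistical decisions. \textit{Annals of Mathematical Statistics} 23: 396--407.

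\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association} 58: 13--30.

\bibitem[Kim and Tam(2021)]{kimtam}
Kim, J. K., and S.-M. Tam. 2021. Data integration by combining big data and survey sample data for finite population inference. \textit{International Statistical Review} 89: 382--401.

\bibitem[Kim and Wang(2019)]{kimwang}
Kim, J. K., and Z. Wang. 2019. Sampling techniques for big data analysis. \textit{International Statistical Review} 87: S177--S191.

\bibitem[Montanari(1987)]{montanari}
Montanari, G. E. 1987. Post-sampling efficient QR-prediction in large-sample surveys. \textit{International Statistical Review} 55: 191--202.

\bibitem[Morikawa and Kim(2026)]{morikawa}
Morikawa, K., and J. K. Kim. 2026. Semiparametric efficient data integration using the dual-frame sampling framework. arXiv:2601.08707.

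\bibitem[Saegusa and Wellner(2013)]{saegusa}
Saegusa, T., and J. A. Wellner. 2013. Weighted likelihood estimation under two-phase sampling. \textit{Annals of Statistics} 41: 269--295.

\bibitem[S\"arndal et~al.(1992)]{sarndal}
S\"arndal, C.-E., B. Swensson, and J. Wretman. 1992. \textit{Model Assisted Survey Sampling}. New York: Springer.

\bibitem[Wang et~al.(2021)]{wang}
Wang, L., R. Valliant, and Y. Li. 2021. Adjusted logistic propensity weighting methods for population inference using nonprobability volunteer-based epidemiologic cohorts. \textit{Statistics in Medicine} 40: 5237--5250.

\bibitem[Wu(2022)]{wu}
Wu, C. 2022. Statistical inference with non-probability survey samples. \textit{Survey Methodology} 48: 283--311.

\end{thebibliography}

\end{document}
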